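# Limits of Quantile Model Averaging over Neighboring Functional Models with Gaussian Scores: A Regret Lower Bound and a Beta Law for the Weights

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xu, Zhang, Chiou and Sun forecast conditional quantiles from curves by averaging quantile regressions whose numbers of principal components lie in a narrow window. They choose the weights by $K$-fold cross-validation, bound their regret from above, and leave their limiting behavior open. We study both questions in an example with known Gaussian scores, independent errors with a smooth density, vanishing omitted signal, and fixed $K$ and quantile level $\tau$. The number $J$ of components satisfies $\sqrt n\log^6n\ll J\ll n$. For two adjacent models and $J\ll n/\log^4n$, the weight on the smaller model vanishes if and only if the standardized coefficient it omits is much larger than $J/n$. When this coefficient is proportional to $J/n$, the regret has exact order $(J/n)^2$, which exceeds the parametric order $1/n$. Next consider a window of width $L\to\infty$ whose smallest model is true, with $J\log^4n/n\ll L\ll J^2/n$. The weights converge to the $\mathrm{Beta}(1/6,1/6)$ distribution. The average lowers the excess prediction error of the best candidate by a fraction asymptotic to $C\{L^2/(\tau(1-\tau)nJ)\}^{1/3}$, where $C\approx0.414$, and no weights achieve an asymptotically larger gain.

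*Keywords:* Quantile prediction, Model averaging, Cross-validation, Lower bound, Functional data.

## 1. Introduction

Risk measures such as Value-at-Risk are conditional quantiles, and the information used to forecast them often arrives as a curve. A functional linear quantile regression (FLQR) replaces the curve by its first few principal component scores. Since the right number of scores is unknown, Xu, Zhang, Chiou and Sun (2023), hereafter XZCS, average the fits over a window of neighboring numbers and choose the weights by $K$-fold cross-validation. They call this $d$-divergence model averaging. Their main theorem gives a rate at which its excess final prediction error (EFPE) approaches that of the best weights. They list the asymptotic behavior of the weights as an open question.

We ask how far this theory can be improved. Least squares suggests three strengthenings. Weighting two adjacent models should cost only $O_p(1/n)$. A model that omits a highly significant coefficient should receive no weight. Finally, averaging should gain at most $O(1/n)$ per additional component, and nothing if the smallest candidate is true.

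We construct an example in which all three statements fail, and we find what replaces them. The scores are Gaussian and known, and the errors are independent of them with a smooth density. The signal omitted by the candidates tends to zero, and $\tau$ and $K$ are fixed. The candidates use $J-L,\dots,J$ components, where
$$\sqrt n\log^6n\ll J\ll n,\qquad J\log^4n/n\ll L\ll J^2/n .$$
Here $a_n\ll b_n$ means $a_n/b_n\to0$. In this setting our contributions are as follows.

1. For two adjacent candidates, we find the limits of the selected and the best weights. The weight of the smaller model vanishes only when the omitted coefficient is much larger than $J/n$. At the threshold the two limits differ, and the regret of cross-validation is asymptotic to an explicit multiple of $(J/n)^2$.

2. For a growing window over null coefficients, or over coefficients of a common size of order $n^{-1/2}$, both weight vectors converge to the $\mathrm{Beta}(1/6,1/6)$ law. The largest possible gain over model selection is an explicit multiple of $(JL/n^2)^{2/3}$, and cross-validation attains it.

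3. Both results follow from a formula for the distance between nested fits. Deleting fitted coefficients of length $t$, with $\sqrt{L/n}\lesssim t\ll J/n$, moves the whole fit by order $(Jt^2/n)^{1/3}$. This is much larger than $t$.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the method, Section 5 states the results, and Section 6 concludes. The conditions and proofs are in the Supplementary Material.

## 2. Literature Review

### 2.1. Quantile regression with many components

Cardot et al. (2005) introduced FLQR, and Kato (2012) obtained minimax rates for the principal component estimator. When the dimension is proportional to the sample size, the error of a single M-estimator is described by scalar equations (El Karoui et al. 2013, Thrampoulidis et al. 2018). Bellec and Koriyama (2024) obtain the limiting correlation of two fits with smooth losses on overlapping subsamples.

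The closest work on the mechanism is Pintelas (2026). He shows that unpenalized quantile regression is critical, in the sense that the influence of shared observations is not damped. For Gaussian data in the proportional regime, he deduces that the limiting variance inflation of $K$-fold cross-validation grows like $K^{1/3}$. Our exponent has the same origin. That work changes a fixed fraction of the observations. We delete components, possibly only one, and we need sharp relative accuracy for a distance that tends to zero.

### 2.2. Model averaging

Lu and Su (2015) and XZCS prove asymptotic optimality of cross-validated quantile averages. For least squares in fixed dimension, Zhang and Liu (2019) show that underfitted models receive vanishing weight and that the other weights have a random limit. Peng and Yang (2022) and Cui and Yang (2026) determine when nested least squares averaging improves on selection. In their risk formula the gain comes from shrinking coefficients near the noise level. It is $O(L/n)$ over a window of width $L$, and zero if the smallest candidate is true. The gain found here is of larger order and needs no signal.

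Our proofs use a Gaussian representation in the spirit of Gordon (1988), and we prove the version we need. The idea of conditioning on one fit in order to analyze a second is due to Celentano and Montanari (2021). The extremal problem solved by the Beta law is classical (Pólya and Szegő 1931, Björck 1956).

## 3. Model and Estimation

### 3.1. Model Set-up

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$Y_i=a+\int b(t)\{X_i(t)-EX_i(t)\}\,dt+\varepsilon_i=a+\sum_{l\ge1}\theta_lx_{il}+\varepsilon_i .$$
Here $\kappa_l>0$ are the eigenvalues of the covariance operator, $\xi_{il}$ are the principal component scores, and $b_l$ are the coefficients of $b$ in the eigenbasis. We have standardized by setting $x_{il}=\xi_{il}/\sqrt{\kappa_l}$ and $\theta_l=\sqrt{\kappa_l}\,b_l$. The coefficients may depend on $n$.

The error has distribution function $F$ and density $f$, with $F(0)=\tau$. Put $f_0=f(0)$ and $\sigma^2=\tau(1-\tau)/f_0^2$.

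### 3.2. Quantile Prediction

Let $\rho_\tau(y)=y(\tau-\mathbf 1\{y\le0\})$. Model $j$ is fitted by
$$(\hat a_j,\hat\theta_{1,j},\dots,\hat\theta_{j,j})=\arg\min_{c_0,\dots,c_j}\sum_{i=1}^n\rho_\tau\Big(Y_i-c_0-\sum_{l\le j}c_lx_{il}\Big).$$
We write $\hat{\boldsymbol\theta}_j$ for the vector of fitted slopes, padded with zeros. The prediction for an independent copy $(Y_0,X_0)$ is $\hat Q_j(X_0)=\hat a_j+\sum_{l\le j}\hat\theta_{l,j}x_{0l}$. Model $j$ is *true* if $\theta_l=0$ for all $l>j$.

## 4. Model Averaging over a Window

The candidate set is $\mathcal J=\{J-L,\dots,J\}$. The $d$-divergence window has $L=2d$. As in the theory of XZCS, $\mathcal J$ is nonrandom. For $\mathbf w$ in the simplex $\mathcal W$ on $\mathcal J$, define
$$\mathrm{EFPE}_n(\mathbf w)=E\Big\{\rho_\tau\Big(Y_0-\sum_jw_j\hat Q_j(X_0)\Big)-\rho_\tau(\varepsilon_0)\Bigm|\text{data}\Big\}.$$
Let $\mathbf w^*$ minimize this quantity, and let $\mathrm{EFPE}_{n,j}$ be its value when model $j$ has weight one.

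Take $K$ disjoint folds of size $\lfloor n/K\rfloor$, and let $\hat Q_j^{[-m]}$ be fitted without fold $m$. The selected weight vector $\hat{\mathbf w}$ minimizes
$$\mathrm{CV}_K(\mathbf w)=\frac1n\sum_{m=1}^K\sum_{i\in\text{fold }m}\rho_\tau\Big(Y_i-\sum_jw_j\hat Q_j^{[-m]}(X_i)\Big).$$
Its *regret* is $\mathrm{EFPE}_n(\hat{\mathbf w})-\mathrm{EFPE}_n(\mathbf w^*)$.

## 5. Asymptotic Results

Conditions 1–3 are listed in Section S1. Condition 1 gives Gaussian scores and smooth independent errors. Condition 2 requires $\log^4n\ll J\ll n$, $L\ll J$ and vanishing omitted signal. Condition 3 fixes $K$ and imposes the ranges displayed in the Introduction.

### 5.1. The Distance Between Nested Fits

For $j<k$ in $\mathcal J$, let
$$\delta_{jk}^2=(\hat a_j-\hat a_k)^2+\|\hat{\boldsymbol\theta}_j-\hat{\boldsymbol\theta}_k\|^2,\qquad t_{jk}^2=\sum_{l=j+1}^k\hat\theta_{l,k}^2 .$$
Thus $\delta_{jk}$ is the root mean square difference between the two predictions, and $t_{jk}\le\delta_{jk}$ is the length of the deleted coefficients. With $Z\sim N(0,1)$, define
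$$\lambda=\frac{J}{nf_0},\qquad h(y)=\frac{|y|^3-(|y|-1)_+^3}{3},\qquad H(y)=Eh(yZ).$$
On $(0,\infty)$, the ratio $H(y)/y^2$ increases strictly from $0$ to $1$, and $2\le yH'(y)/H(y)\le3$. Both properties are inherited from $h$. Moreover, $H(y)\sim\{8/(9\pi)\}^{1/2}y^3$ as $y\downarrow0$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, and let $nr_n\gg\sqrt J\log^2n+L$. With probability tending to one, uniformly over $j<k$ in $\mathcal J$ with $\delta_{jk}\ge r_n$,*
$$t_{jk}^2=\{1+o(1)\}\lambda^2H(\delta_{jk}/\lambda),\tag{5.1}$$
$$\hat a_j-\hat a_k=o\{\delta_{jk}\min(1,\delta_{jk}/\lambda)\},\tag{5.2}$$
$$\sum_{l\le j}(\hat\theta_{l,j}-\theta_l)^2-\sum_{l\le j}(\hat\theta_{l,k}-\theta_l)^2=o(\delta_{jk}^2)+O(\delta_{jk}n^{-1/2}\log^2n).\tag{5.3}$$

If $t_{jk}\gg\lambda$, then (5.1) gives $\delta_{jk}\sim t_{jk}$, as in least squares. If $r_n\le t_{jk}\ll\lambda$, it gives
$$\delta_{jk}^2\sim(9\pi/8)^{1/3}(\lambda t_{jk}^2)^{2/3}.\tag{5.4}$$
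One null coefficient has $t_{jk}$ of order $n^{-1/2}$, so the change between the two regimes occurs at $J\asymp\sqrt n$.

By (5.3), the retained coefficients move almost along a sphere centered at their true value. An average of points on a sphere lies inside it, and this produces the gain from averaging.

### 5.2. A Lower Bound for the Weight Choice

Let $\varrho(y)\ge0$ solve $H(\varrho)=y^2$, and put
$$\Omega(y)=\tfrac12\{1-y^2/\varrho(y)^2\},\qquad\Omega(0)=\tfrac12 .$$
This function is continuous and decreases strictly from $1/2$ to $0$. It does not depend on $\tau$ or $f$.

**Theorem 2.** *Suppose that Conditions 1–3 hold with $\mathcal J=\{J-1,J\}$, and let $y_n=|\theta_J|/\lambda$. Then*
$$w^*_{J-1}=\Omega(y_n)+o_p(1),\qquad\hat w_{J-1}=\Omega\{(1-K^{-1})y_n\}+o_p(1).$$
*In particular, $\hat w_{J-1}\to0$ in probability if and only if $n|\theta_J|/J\to\infty$. If $y_n\to y\in(0,\infty)$, then, in probability,*
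$$\frac{n^2}{J^2}\{\mathrm{EFPE}_n(\hat{\mathbf w})-\mathrm{EFPE}_n(\mathbf w^*)\}\to\frac{\varrho(y)^2}{2f_0}\big[\Omega\{(1-K^{-1})y\}-\Omega(y)\big]^2>0 .$$

When $n^{-1/2}\ll|\theta_J|\ll J/n$, the omitted coefficient is many standard errors from zero. The underfitted model still receives half of the weight, and this is the best choice.

The theorem also limits improvements of the optimality rate. The regret is much larger than $1/n$, although the two candidates differ by a single component. When $J\gg n^{3/4}$, it even exceeds the term $n^{-1/2}|\mathcal J|^{1/2}$ in the bound of XZCS. This holds whether model $J$ is true or both models are misspecified.

The lower bound concerns cross-validation, and it can be avoided. When $y_n\to y\in(0,\infty)$, expansion (S.14) shows that the corrected weight $\Omega\{K\Omega^{-1}(\hat w_{J-1}\wedge\frac12)/(K-1)\}$ has regret $o_p(J^2/n^2)$.

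### 5.3. The Limit of the Weights and the Largest Possible Gain

Let $\pi_{\mathbf w}$ be the probability measure on $[0,1]$ with mass $w_j$ at $(J-j)/L$. With $B$ denoting the beta function, put
$$\Lambda_n=\frac1{f_0}\Big\{\frac{\tau(1-\tau)JL}{n^2}\Big\}^{2/3},\qquad C_*=\frac{\pi(9\pi)^{1/3}}{4B(1/6,1/6)}\approx0.207 .$$

**Theorem 3.** *Suppose that Conditions 1–3 hold and that $\max_{J-L<l\le J}|n\theta_l^2/\sigma^2-\vartheta|\to0$ for some $\vartheta\in[0,\infty)$.*

*(i) The gain $\min_j\mathrm{EFPE}_{n,j}-\mathrm{EFPE}_n(\mathbf w^*)$ has exact order $\Lambda_n$ in probability.*

*(ii) If $L\to\infty$, then for both $\mathbf w=\mathbf w^*$ and $\mathbf w=\hat{\mathbf w}$, the measure $\pi_{\mathbf w}$ converges weakly in probability to $\mathrm{Beta}(1/6,1/6)$, and*
$$\min_j\mathrm{EFPE}_{n,j}-\mathrm{EFPE}_n(\mathbf w)=\{C_*(1+\vartheta)^{2/3}+o_p(1)\}\Lambda_n .$$

*(iii) If in addition model $J-L$ is true, then for both weight vectors*
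$$\frac{\mathrm{EFPE}_n(\mathbf w)}{\min_j\mathrm{EFPE}_{n,j}}=1-\{2C_*+o_p(1)\}\Big\{\frac{L^2}{\tau(1-\tau)nJ}\Big\}^{1/3}.$$

Part (i) is a lower bound on the regret of every rule that selects one candidate. It is also an upper bound on what any weights can gain. Part (ii) answers the question about the weights in this setting, and shows that two folds already suffice to attain the bound. The relative gain in (iii) is larger at more extreme fixed levels $\tau$. This agrees in direction with the simulations of XZCS, although our conditions do not cover their designs.

The first corollary turns the gain into a fixed fraction. The second allows estimated principal components when the slope is zero.

**Corollary 1.** *Suppose that Condition 1 holds, and fix $K\ge2$ and $\epsilon_0>0$. There are constants $0<c_2<c_1<1$ and $c_3>0$ with the following property. If $J=\lfloor c_1n\rfloor$, $L=\lfloor c_2n\rfloor$ and model $J-L$ is true, then for all large $n$,*
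$$P\big\{\mathrm{EFPE}_n(\hat{\mathbf w})\le(1-c_3)\min_j\mathrm{EFPE}_{n,j}\big\}\ge1-\epsilon_0 .$$

**Corollary 2.** *Suppose that Conditions 1–3 hold, $L\to\infty$ and $b=0$. Replace the true scores by scores computed once from the sample covariance operator of the $n$ fully observed curves. Then $\pi_{\hat{\mathbf w}}$ still converges weakly in probability to $\mathrm{Beta}(1/6,1/6)$.*

## 6. Conclusion

With Gaussian scores and many more than $\sqrt n$ components, neighboring quantile fits are much farther apart than neighboring least squares fits. Under Conditions 1–3, this distance determines the weights, the regret at the threshold for two adjacent models, and the largest gain available from a narrow window.

We have not treated non-Gaussian scores, heteroscedastic errors, sparsely observed curves, or estimated components with a nonzero slope. Quantile levels tending to zero and a growing number of folds also remain open.

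# Supplementary Material

## S1. Conditions 1–3

**Condition 1.** The $x_{il}$ are independent $N(0,1)$ variables, independent of the errors. The level $\tau\in(0,1)$ and the density $f$ are fixed, $F(0)=\tau$, $f_0>0$, and $f,f',f''$ are bounded.

**Condition 2.** $\log^4n\ll J\ll n$, $1\le L\ll J$, and $\sum_{l>J-L}\theta_l^2\to0$.

**Condition 3.** $K\ge2$ is fixed, $J\gg\sqrt n\log^6n$, and $J\log^4n/n\ll L\ll J^2/n$.

Condition 1 needs no moments of the error. For fixed $L$, the ranges in Condition 3 reduce to $\sqrt n\log^6n\ll J\ll n/\log^4n$.

The example does not contradict the theorems of XZCS, whose conditions include bounded approximation errors and convergent slope estimators. Indeed, Lemma 3 and rotation invariance show that $(\sum_{l\le J}|\hat\theta_{l,J}-\theta_l|)^2$ has order $J^2/n$. By the Cauchy–Schwarz inequality, model $J$ can therefore estimate $b$ consistently in $L_2$ only if $J\ll\sqrt n$, provided $\sum_l\kappa_l$ is bounded. Prediction remains consistent for all $J\ll n$, and our results describe what a theory of prediction can assert in the remaining range.

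## S2. Proofs

By equivariance we take $a=0$. Write $\ell=\log n$ and $q=J/n$, and let $\mathbb P_n$ denote the sample average. Let $\Psi$ be the projection of $\mathbb R$ onto $[\tau-1,\tau]$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Constants $C$ may change from line to line.

### S2.1. Technical Lemmas

Let $\Phi$ be a maximum of finitely many affine functions on a Euclidean space $\mathbb V$. Let $G:\mathbb R^D\to\mathbb V$ be a standard Gaussian matrix, with $D\ge2$. Call $G$ *regular* if exactly one pair $(\gamma,p)$ satisfies
$$p\in\partial\Phi(G\gamma),\qquad G^\top p=0,$$
and both $\gamma$ and $p$ are nonzero. In that case put $e=\gamma/\|\gamma\|$, $\bar p=p/\|p\|$ and $g=Ge+\sqrt D\,\bar p$.

**Lemma 1.** *(a) For every Borel set $\mathcal B$, $P(G\text{ regular},\,g\in\mathcal B)\le C\sqrt D\,P(g_0\in\mathcal B)$, where $g_0$ is standard Gaussian in $\mathbb V$ and $C$ is absolute.*

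*(b) On the regular event, given $(\gamma,p,Ge)$, the restriction of $G$ to $e^\perp$ has a density with respect to the standard Gaussian law on maps $e^\perp\to p^\perp$. The $L_2$ norm of this density is at most $D$.*

*Proof.* Let $\Xi=\partial\Phi(G\gamma)$, and let $\mathcal E$ be the linear space parallel to $\Xi$. A polyhedral convex function has a unique minimizer exactly when zero is interior to its subdifferential there. Hence $(\gamma,p)$ is unique exactly when $p$ lies in the relative interior of $\Xi$ and $G^\top:\mathcal E\to\mathbb R^D$ is bijective. For regular $G$, the vectors $v_0=P_{\mathcal E}G\gamma$ and $p_0=p-P_{\mathcal E}p$ are therefore nonzero. They depend only on $\Xi$, which takes finitely many values.

Fix one such $\Xi$. For almost every $G$, define $(\gamma,p)$ by the linear equations
$$P_{\mathcal E}G\gamma=v_0,\qquad p\in p_0+\mathcal E,\qquad G^\top p=0 .$$
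Whether $G$ is regular with this $\Xi$ is determined by $(\gamma,p,Ge)$. We may thus compute with the solution of the linear equations.

We use the linear Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.1) in the following form. The range of a $(k+1)\times k$ standard Gaussian matrix is a uniform hyperplane. Given the range, the matrix is a Gaussian map into it, with its law reweighted by the absolute determinant.

Let $G^+$ be the projection of $G$ onto $\mathcal E^+=\mathcal E\oplus\mathbb Rp_0$. The normal $\bar p$ of its range is uniform on a hemisphere of $\mathcal E^+$. The vector $G^+e$ lies in the plane $\Pi=\mathrm{span}(v_0,p_0)$, is orthogonal to $\bar p$, and has a positive $v_0$-component. So $G^+e=R\bar v$, where $R>0$ and the unit vector $\bar v$ is determined by $\bar p$.

Given $\bar p$, split $G^+$ into its row along $\bar v$ and the remaining $(D-1)\times D$ block $M$. Then $Me=0$, and the absolute determinant of $G^+$ is $R\,|\det M|_{e^\perp}|$. Apply the formula again, to $M^\top$. Given $(\bar p,e)$, we find that $R$ has density proportional to $Re^{-R^2/2}$ and that $M|_{e^\perp}$ has the Gaussian law reweighted by its squared determinant. The remaining entries of $G$ are standard Gaussian, and these parts are independent.

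The squared determinant of a $(D-1)\times(D-1)$ Gaussian matrix is a product of independent $\chi^2_1,\dots,\chi^2_{D-1}$ variables. The squared $L_2$ norm in (b) is thus $\prod_{k<D}(k+2)/k=D(D+1)/2$. This proves (b).

The component $y$ of $\sqrt D\,\bar p$ orthogonal to $\Pi$ is uniform on the ball of radius $\sqrt D$ in $\mathbb R^{D-1}$. This ball has volume $\mathsf v_D\asymp D^{-1/2}(2\pi e)^{D/2}$. The component of $g$ in $\Pi$ has squared length $R^2+D-\|y\|^2$. Given $(R,y)$, its polar angle is uniform on an interval of length $\pi$. Hence $g^+=P_{\mathcal E^+}g$ has density at most
$$(\pi\mathsf v_D)^{-1}\exp\{(D-\|g^+\|^2)/2\}.$$
This is at most $C\sqrt D$ times the standard Gaussian density. The rest of $g$ is independent and standard Gaussian. So (a) holds for each $\Xi$ separately.

It remains to show that different $\Xi$ produce disjoint sets of values $g$. Suppose that two regular realizations have the same $g$, and write $v=G\gamma$ and $v'=G'\gamma'$. Then $\langle p,v\rangle=\langle p',v'\rangle=0$, while
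$$\langle p,v'\rangle=\|p\|\,\|\gamma'\|\sqrt D\,(1-\langle\bar p,\bar p'\rangle)\ge0,$$
and likewise $\langle p',v\rangle\ge0$. So $\langle p-p',v-v'\rangle\le0$, and both subgradient inequalities between $v$ and $v'$ are equalities.

The affine function $u\mapsto\Phi(v')-\Phi(v)-\langle u,v'-v\rangle$ is nonnegative on $\Xi$ and vanishes at the relative interior point $p$. It therefore vanishes on $\Xi$, which gives $\Xi\subset\Xi'$. By symmetry $\Xi=\Xi'$. ∎

**Lemma 2.** *Let $(\varepsilon_i,\Gamma_i)$ be i.i.d., where $\varepsilon_i$ is real and $\Gamma_i$ is standard Gaussian in dimension at most four. W.o.p., $\mathbb P_n\|\Gamma\|^4\le C$ and*
$$|\mathbb P_n\varphi-E\varphi|\le C\ell^2\sqrt{\min(E|\varphi|,\mathbb P_n|\varphi|)/n}+C\ell^4/n$$
*for all $\varphi$ that satisfy $|\varphi|\le1+\|\Gamma\|^2$ and are polynomials of degree at most two on the cells of an arrangement of ten hyperplanes.*

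*Proof.* W.o.p. $\max_i\|\Gamma_i\|\le\ell$, and the region $\|\Gamma\|>\ell$ contributes negligibly to expectations. Hoeffding's inequality then gives the first claim.

The sets $\mathcal B=\{\pm\varphi>y,\ \|\Gamma\|\le\ell\}$ have bounded Vapnik–Chervonenkis dimension. By the relative deviation inequality (Boucheron et al. 2005, Theorem 5.1), with probability at least $1-n^Ce^{-\ell^2/4}$, all of them satisfy
$$|\mathbb P_n\mathcal B-P\mathcal B|\le\ell\sqrt{\max(\mathbb P_n\mathcal B,P\mathcal B)/n}.$$
The maximum can be replaced by the minimum at the cost of adding $\ell^2/n$. Integrate over $0<y<1+\ell^2$ and use the Cauchy–Schwarz inequality. ∎

We call an array that satisfies the conclusions of Lemma 2 *typical*. When $\varphi$ involves fitted quantities, $E$ treats them as constants.

Now fix a model $k\in\mathcal J$. Let $\mathbf X$ be its $n\times k$ score matrix. Its errors $\varepsilon_i^{(k)}=\varepsilon_i+\sum_{l>k}\theta_lx_{il}$ are independent of $\mathbf X$. Denote their distribution function and density by $F_k$ and $f_k$. By Conditions 1 and 2, $(F_k,f_k,f_k')\to(F,f,f')$ uniformly, and $f_k''$ is bounded.

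Let $r$ be the residual vector. The optimality conditions provide a dual vector $\psi$, orthogonal to $\mathbf 1$ and to the columns of $\mathbf X$, with $\psi_i\in\partial\rho_\tau(r_i)$. The last property is equivalent to $\psi_i=\Psi(\psi_i+r_i/\mu)$ for any $\mu>0$.

Almost surely, the fit and $\psi$ are unique, and the set $S=\{i:\tau-1<\psi_i<\tau\}$ has $k+1$ elements. Indeed, for each choice of interpolated observations and residual signs, a degeneracy is a nontrivial polynomial equation in data that have a density.

Write $(\hat\theta_{l,k}-\theta_l)_{l\le k}=\alpha e$ with $\alpha>0$ and $\|e\|=1$. By rotation invariance, $e$ is uniform on the sphere. Define
$$g=\mathbf Xe-\sqrt k\,\frac{\psi}{\|\psi\|},\qquad\lambda_1=\frac{\alpha\sqrt k}{\|\psi\|},\qquad u_i=\varepsilon_i^{(k)}-\hat a_k-\alpha g_i=r_i+\lambda_1\psi_i .\tag{S.1}$$
Then $\psi_i=\Psi(u_i/\lambda_1)$.

**Lemma 3.** *Under Conditions 1 and 2, w.o.p. and uniformly in $k$, we have $\alpha^2\sim\sigma^2q$, $\lambda_1\sim\lambda$, $\hat a_k=o(1)$, $\mathbb P_n\psi^2\to\tau(1-\tau)$, and*
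$$EF_k(\hat a_k+\alpha Z)-\tau=O(q+\ell^2n^{-1/2}).\tag{S.2}$$

*Proof.* Given the errors, apply Lemma 1 with $G=\mathbf X$ and $\Phi(v)=\min_c\sum_i\rho_\tau(\varepsilon_i^{(k)}-c-v_i)$, so that $p=-\psi$. Part (a) shows that $(\varepsilon_i^{(k)},g_i)_i$ is typical w.o.p.

Off $S$, we have $\psi_i=\tau-\mathbf 1\{u_i\le0\}$ and $\psi_i^2=(2\tau-1)\psi_i+\tau(1-\tau)$. Since $\mathbb P_n\psi=0$, this gives (S.2) and $\mathbb P_n\psi^2=\tau(1-\tau)+O(q)$.

Next, $-\mathbb P_ng\psi=\sqrt k\,\|\psi\|/n$, and $\mathbb P_n|g|\mathbf 1_S=O(q^{3/4})$ by Hölder's inequality. As $\ell^2n^{-1/2}=o(\sqrt q)$, we obtain
$$\alpha Ef_k(\hat a_k+\alpha Z)=E\{ZF_k(\hat a_k+\alpha Z)\}\sim\sqrt{q\tau(1-\tau)} .$$
Consider the fixed convex function $(c,c')\mapsto E\{\rho_\tau(\varepsilon-c-c'Z)-\rho_\tau(\varepsilon)\}$. Its gradient at $(\hat a_k,\alpha)$ tends to zero, by the last display and (S.2). At the origin it has gradient zero and Hessian $f_0I$. Hence $(\hat a_k,\alpha)\to0$, and the remaining claims follow. ∎

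### S2.2. Proof of Theorem 1

Fix $j<k$. We keep the notation above for model $k$ and use primes for model $j$. All bounds hold w.o.p. and uniformly in the pair, so a union bound covers all pairs.

Put $\Delta_0=\hat a_j-\hat a_k$, $\Delta=\hat{\boldsymbol\theta}_j-\hat{\boldsymbol\theta}_k\in\mathbb R^k$, $s=\langle e,\Delta\rangle$, $\delta=\delta_{jk}$ and $t=t_{jk}$. Also put
$$\epsilon=\ell^2/\sqrt J+L/J,\qquad\eta=\min(1,\delta/\lambda),\qquad\nu=\delta\eta .$$
The assumption $\delta\ge r_n$ gives $\epsilon=o(\eta)$. Lemma 3 and Condition 2 give $\delta=o(1)$.

Call the first $j$ coordinates old and the others new. Since $e$ is uniform, $\|e_{\rm new}\|^2=O(\epsilon)$. Let $e_1=e_{\rm old}/\|e_{\rm old}\|$, and let $\mathcal G$ be the space of old vectors orthogonal to $e_1$. It has dimension $D=j-1$. If $\gamma$ is the projection of $\Delta$ onto $\mathcal G$, then
$$\|\Delta\|^2=\|\gamma\|^2+\langle e_1,\Delta\rangle^2+t^2.\tag{S.3}$$

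*Step 1: a joint representation of the two fits.* Condition on $(\varepsilon^{(k)},\hat{\boldsymbol\theta}_k,\psi,\mathbf Xe)$. Let $P_\psi^\perp$ be the projection onto $\mathbb V=\psi^\perp$. The vector $\gamma$ minimizes $\Phi(\mathbf X\gamma)$ over $\mathcal G$, where
$$\Phi(v)=\min_{c,c'}\sum_i\rho_\tau\{r_i-(\mathbf X\Delta_{\rm new})_i-c-c'(\mathbf Xe_1)_i-v_i\},\qquad v\in\mathbb V .$$
The multiplier is $-P_\psi^\perp\psi'$.

This problem is regular almost surely. If $P_\psi^\perp\psi'=0$, then $\psi'$, which is computed without the new columns, is orthogonal to them. If $\gamma=0$, the old parts of the two estimation errors are parallel, although the larger fit depends on a response that the smaller fit does not interpolate. Both are polynomial degeneracies of the kind excluded above.

Put $\mu=\sqrt D\,\|\gamma\|/\|P_\psi^\perp\psi'\|$, $W=\mu(\psi-\psi')$ and $T=\mathbb P_nW\psi$. Then
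$$P_\psi^\perp W=W-\psi T/\mathbb P_n\psi^2,\qquad\|P_\psi^\perp W\|^2=D\|\gamma\|^2.\tag{S.4}$$

The space $\mathcal U=\mathrm{span}(e,e_1,\Delta_{\rm new})$ is determined by the conditioning and is orthogonal to $\mathcal G$. Define a linear map $\Gamma:\mathcal U\oplus\mathbb R\gamma\to\mathbb R^n$ by
$$\Gamma e=g,\qquad\Gamma d=\mathbf Xd+N_d\frac{\psi}{\|\psi\|},\qquad\Gamma\gamma=\mathbf X\gamma+P_\psi^\perp W+N_0\|\gamma\|\frac{\psi}{\|\psi\|} .$$
Here $d$ runs through the other vectors of an orthonormal basis of $\mathcal U$ containing $e$, and the $N$'s are additional independent standard normal variables. In orthonormal coordinates, $\Gamma$ has at most four columns. If it has fewer, add independent Gaussian columns.

We claim that $(\varepsilon_i^{(k)},\Gamma_i)_i$ is typical w.o.p. Let $\mathsf p(\varepsilon^{(k)},g)$ be the probability of an atypical array when the last three columns are replaced by fresh Gaussian ones. Under the Gaussian reference law of Lemma 1(b), the columns $\Gamma d$ are standard Gaussian, and $\mathbf X|_{\mathcal G}$ is independent of them and of $\Phi$. By Lemma 1(a), the reference probability of a regular, atypical outcome is at most $C\sqrt J\,\mathsf p$.

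By the Cauchy–Schwarz inequality, the true conditional probability is at most $J(C\sqrt J\,\mathsf p)^{1/2}$. Finally, Lemma 1(a) for model $k$ bounds the expectation of $\mathsf p$ by $C\sqrt J$ times the failure probability in Lemma 2. This proves the claim.

The definitions give
$$\mathbf X\Delta=\Gamma\Delta-W+c\psi,\qquad c=\frac{\lambda_1}{\alpha}s+\frac{T}{\mathbb P_n\psi^2}+O(\ell\delta n^{-1/2}),\tag{S.5}$$
and $\mathbf Xe_1=\Gamma e_1+c_1\psi$ with $c_1\sim\lambda/\alpha$. Since $r'=r-\Delta_0-\mathbf X\Delta$, we have, coordinatewise,
$$\psi'=\Psi\{\psi+(r-v)/\mu\},\qquad v=z+c\psi,\qquad z=\Delta_0+\Gamma\Delta .\tag{S.6}$$

A fixed positive fraction of the $r_i$ exceed a positive constant. Also $\|r-r'\|=o(\sqrt n)$, because $\|\mathbf X\|\le3\sqrt n$ w.o.p. Hence $W_i=0$ and $\psi_i=\tau$ on a positive fraction of the sample. By (S.4), $T=O(\sqrt q\,\delta)$, and so $c=o(\delta)$.

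From now on we regard $\psi,r,z,v,\psi',W$ as functions of a generic row $(u,\Gamma)$, through (S.1) and (S.6). The sets $S$ and $S'$ become events. Under $E$, the variable $z$ is normal with $Ez^2=\delta^2$. Given $\Gamma$, the variable $u$ has density $f_k(u+\hat a_k+\alpha g)$.

Put $\bar v=|z|+|c|\le C\delta(1+\|\Gamma\|)$. On $|u|\le\lambda_1+\bar v$, this density and its derivative equal $f_0$ and $f'(0)$ up to $o(1)(1+\|\Gamma\|)$. The two fits interpolate $k+1$ and $j+1$ observations, so Lemma 2 gives
$$P(S)=q\{1+O(\epsilon)\},\qquad P(S')=q\{1+O(\epsilon)\}.\tag{S.7}$$

*Step 2: $\mu\sim\lambda$.* Fix $\Gamma$, and let $|\cdot|$ denote Lebesgue measure in $u$. By (S.6), both $|S'\setminus S|$ and $(\mu/\lambda_1)|S\setminus S'|$ are at most $2\min(\bar v,\mu)$. When $|z|>|c|$, both lie between $\min(|z|-|c|,\mu)$ and $\min(|z|+|c|,\mu)$. Both sets are contained in $|u|\le\lambda_1+\bar v$.

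Since $c=o(\delta)$ and $z$ is normal, it follows that
$$P(S'\setminus S)\sim f_0E\min(|z|,\mu),\qquad P(S\setminus S')\sim(\lambda_1/\mu)f_0E\min(|z|,\mu).$$
The larger of these is at least a constant times $\min(\delta,\lambda)\asymp q\eta$. By (S.7), their difference is $O(q\epsilon)=o(q\eta)$. Hence $\mu/\lambda_1\to1$.

*Step 3: the contribution of the boundary of $S$.* Write $W=v\mathbf 1_S+R$. Let $W_0$ and $R_0$ be the same functions with $c=0$ and $\mu=\lambda_1$. Both $R$ and $R_0$ are bounded by $2\bar v$ and supported in $|u|\le\lambda_1+\bar v$. Almost everywhere,
$$\partial R/\partial v=\mathbf 1_{S'}-\mathbf 1_S,\qquad\partial R/\partial\mu=(\psi-\psi')(1-\mathbf 1_{S'}).$$

For $\mu\asymp\lambda$, the absolute value of the first derivative has integral at most $C\min(\bar v,\lambda)$, by Step 2. For the second the bound is $C\bar v\min(\bar v,\lambda)/\lambda$. To see this, use $|\psi-\psi'|\le\bar v/\mu$ on $S\setminus S'$. Outside $S\cup S'$, we have $\psi\ne\psi'$ only if $\bar v\ge\mu$ and $|r|\le\bar v$.

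Interpolate from $(c,\mu)$ to $(0,\lambda_1)$, and then from $z$ to $0$. This gives
$$\int|R-R_0|\,du=o(q\nu)(1+\|\Gamma\|)^2,\qquad\int|R_0|\,du=O(q\nu)(1+\|\Gamma\|)^2 .$$

The graph of $W_0=\lambda_1[\Psi(u/\lambda_1)-\Psi\{(u-z)/\lambda_1\}]$ is a trapezoid, and direct integration yields
$$\int R_0\,du=0,\qquad\frac1{\lambda_1}\int W_0^2\,du=2\int\psi R_0\,du=z^2-\lambda_1^2h(z/\lambda_1).$$
For the integral of $\psi R_0$, use $2\psi(\psi-\psi')=\psi^2-\psi'^2+(\psi-\psi')^2$, together with $\int(\psi^2-\psi'^2)\,du=(2\tau-1)z$ and $\int_S\psi\,du=\lambda_1(\tau-\frac12)$.

Put $\bar h=\lambda_1^2Eh(z/\lambda_1)$. Since $h(y)\asymp\min(|y|^3,y^2)$ and $0\le y^2-h(y)\le\min(y^2,|y|)$, we have $\bar h\asymp\delta\nu$ and $0\le\delta^2-\bar h\le Cq\nu$. The preceding displays imply
$$\begin{aligned}&ER=o(q\nu),&&E\!\int Rf_k'(u+\hat a_k+\alpha g)\,du=o(q\nu),\\&E\psi R=\tfrac12f_0(\delta^2-\bar h)+o(q\nu),\quad&&E(W^2-v^2\mathbf 1_S)=-q\bar h+o(q\delta\nu).\end{aligned}\tag{S.8}$$

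*Step 4: the optimality equations.* Let $\zeta=|\Delta_0|+|c|+\alpha|s|$. The covariance of $\Gamma\Delta$ and $g$ is $s$. Gaussian integration by parts at fixed $u$ therefore gives
$$\begin{aligned}&Ev\mathbf 1_S=\Delta_0P(S)+O\{q(|c|+\alpha|s|)\},\quad&&E\psi v\mathbf 1_S=O(q\zeta),\\&E\!\int_Svf_k'(u+\hat a_k+\alpha g)\,du=O(q\zeta),&&Ev^2\mathbf 1_S=\|\Delta\|^2P(S)+O(q\zeta^2).\end{aligned}\tag{S.9}$$
The functions $W$, $W\psi$ and $W\,\Gamma e_1$ have absolute means $O(q\delta)$. By Lemma 2, their sample averages differ from their means by $O(q\delta\ell^2/\sqrt J)=o(q\nu)$. For $W^2$ the difference is $o(q\delta\nu)$.

The equation $\mathbb P_nW=0$ now gives $|\Delta_0|\le C(|c|+\alpha|s|)+o(\nu)$. Next,
$$T=\tfrac12f_0(\delta^2-\bar h)+O(q\zeta)+o(q\nu)=O\{q(\zeta+\nu)\}.\tag{S.10}$$
Since $\lambda_1/\alpha\asymp\alpha$, (S.5) gives $|c|\le C\alpha|s|+o(\zeta+\nu)$.

Both dual vectors are orthogonal to $\mathbf Xe_1$, so $\mathbb P_n(W\,\Gamma e_1)=-c_1T$. As $\partial W/\partial z=\mathbf 1_{S'}$, integration by parts gives
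$$E(W\,\Gamma e_1)=\langle e_1,\Delta\rangle P(S')+\alpha\|e_{\rm old}\|\,E\!\int Wf_k'(u+\hat a_k+\alpha g)\,du .$$
With $A=\alpha\langle e_1,\Delta\rangle$, we conclude that
$$A=-\{1+o(1)\}T/f_0+O(q\zeta)+o(q\nu)+O(\ell^2\delta n^{-1/2}).\tag{S.11}$$
Thus $A=o(\zeta+\nu)$ and $A^2/\alpha^2=o(\zeta^2+\delta\nu)$. Also $\alpha|s|\le|A|+\alpha\|e_{\rm new}\|t$. Combining the bounds on $\Delta_0$, $c$ and $\alpha s$ yields
$$\zeta=o(\nu+t\sqrt\eta).$$

Finally, (S.4) says that $\mathbb P_nW^2=D\|\gamma\|^2/n+T^2/\mathbb P_n\psi^2$. Insert (S.7)–(S.10), divide by $q$, and use (S.3). The result is
$$t^2=\bar h+o(\delta\nu+t^2).$$
Hence $t^2\sim\bar h\asymp\delta^2\eta$, and so $\zeta=o(\nu)$. This proves (5.2). It also gives $\Delta_0=o(\delta)$, so $\bar h\sim\lambda^2H(\delta/\lambda)$, which proves (5.1).

Since $q\nu\le C\delta^2$, (S.10) and (S.11) now give
$$2A=-(\delta^2-t^2)+o(\delta^2)+O(\ell^2\delta n^{-1/2}).$$
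The left side of (5.3) equals $2\|e_{\rm old}\|A+\delta^2-t^2-\Delta_0^2$, and (5.3) follows. ∎

### S2.3. Expansions of the Two Criteria

Extend $\delta_{jk}$ symmetrically, with $\delta_{jj}=0$, and let $\bar\delta=\max_{j,k}\delta_{jk}$. Define
$$\mathcal Q(\mathbf w)=\frac{f_0}2\Big(\sum_jw_j\sum_{l=j+1}^J\theta_l^2-\frac12\sum_{j,k}w_jw_k\delta_{jk}^2\Big).$$
Let $\mathcal Q_m$ and $\bar\delta_m$ be the same quantities for the fits without fold $m$. By Condition 3, we can choose $r_n\ll\sqrt{L/n}$ in Theorem 1, and we do so.

**Lemma 4.** *Under Conditions 1–3, $\Lambda_n=O_p(\bar\delta^2)$. Moreover, uniformly in $\mathbf w$,*
$$\mathrm{EFPE}_n(\mathbf w)=\mathrm{EFPE}_{n,J}+\mathcal Q(\mathbf w)+o_p(\bar\delta^2),$$
*and, up to a term free of $\mathbf w$, $\mathrm{CV}_K(\mathbf w)=K^{-1}\sum_m\{\mathcal Q_m(\mathbf w)+o_p(\bar\delta_m^2)\}$.*

*Proof.* By Lemma 3 and rotation invariance, on an enlarged space there are independent standard normal variables $Z_l$ such that
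$$\hat\theta_{l,J}=\theta_l+\{1+o_p(1)\}\sigma Z_l/\sqrt n,\qquad l\le J,\tag{S.12}$$
with a common $o_p(1)$ term.

For each $k$, the vector $(\hat\theta_{l,k}-\hat\theta_{l,J})_{l\le k}$ does not depend on $\theta_1,\dots,\theta_k$, by equivariance. It is therefore spherically symmetric. Chi-square tail bounds and a union bound give
$$\max_k\sum_{J-L<l\le k}(\hat\theta_{l,k}-\hat\theta_{l,J})^2=O_p(\bar\delta^2L/J).\tag{S.13}$$

A noncentral chi-square variable is stochastically larger than a central one. So (S.12) gives $L/n=O_p(t_{J-L,J}^2)$. Theorem 1 thus applies to this pair, and $H(y)\le y^3$ gives $\Lambda_n=O_p(\bar\delta^2)$. Condition 3 implies $(L+\ell^4)/n=o(\Lambda_n)$.

Any two candidates are joined by a chain of at most three pairs with $\delta_{jk}\ge\bar\delta/2$. This is because each candidate is that far from one member of a pair attaining $\bar\delta$. Apply (5.2), (5.3), (S.12) and (S.13) along such chains. With $V_j=\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta\|^2$, we obtain, uniformly in $j$,
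$$\hat a_j-\hat a_J=o_p\{\bar\delta\min(1,\bar\delta/\lambda)\},\qquad V_j-V_J=\sum_{l=j+1}^J\theta_l^2+o_p(\bar\delta^2).$$
The last sum is $O_p(\bar\delta^2)$ by (S.12).

The averaged slope vector has squared error
$$V_{\mathbf w}=\sum_jw_jV_j-\frac12\sum_{j,k}w_jw_k\|\hat{\boldsymbol\theta}_j-\hat{\boldsymbol\theta}_k\|^2=V_J+\frac2{f_0}\mathcal Q(\mathbf w)+o_p(\bar\delta^2).$$
Furthermore, $\mathrm{EFPE}_n(\mathbf w)=\mathcal R(\sum_jw_j\hat a_j,V_{\mathbf w})$, where
$$\mathcal R(c,V)=E\{\rho_\tau(\varepsilon-c-\sqrt VZ)-\rho_\tau(\varepsilon)\}.$$
The derivative $\partial_V\mathcal R=\frac12Ef(c+\sqrt VZ)$ tends to $f_0/2$ near the origin. The derivative $\partial_c\mathcal R=EF(c+\sqrt VZ)-\tau$ is Lipschitz in $(c,V)$, and it is $O(q)$ at model $J$ by (S.2). The change of intercept therefore contributes $o_p(\bar\delta^2)$. The mean value theorem gives the first expansion.

For the second, condition on the sample without fold $m$. Consider the average over that fold of the loss at $\mathbf w$ minus the loss of model $J$. Its conditional mean is the corresponding difference of EFPEs, to which the first expansion applies.

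The check function is 1-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the expected supremum of the centered average is at most a constant times the Rademacher average of the prediction differences. That average is attained at the vertices of $\mathcal W$. It is a maximum of $L+1$ sub-Gaussian variables of scale $\bar\delta_m/\sqrt n$. The bound is thus $C\bar\delta_m\sqrt{\ell/n}=o_p(\bar\delta_m^2)$. ∎

### S2.4. Proof of Theorem 2

Write $w=w_{J-1}$, $t=|\hat\theta_{J,J}|$ and $\delta=\bar\delta$. By (S.12), $P(t\ge r_n)\to1$ and $t=|\theta_J|+O_p(n^{-1/2})$. Hence $t/\lambda=y_n+o_p(1)$ and $\theta_J^2=t^2+o_p(\delta^2)$.

Theorem 1 gives $\delta=\{1+o_p(1)\}\lambda\varrho(t/\lambda)$. Since $\Omega$ is uniformly continuous, $\frac12(1-t^2/\delta^2)=\Omega(y_n)+o_p(1)$. Lemma 4 becomes
$$\mathrm{EFPE}_n(\mathbf w)-\mathrm{EFPE}_{n,J}=\tfrac12f_0\delta^2\big[\{w-\Omega(y_n)\}^2-\Omega(y_n)^2+o_p(1)\big],\tag{S.14}$$
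uniformly in $w\in[0,1]$. This identifies $w^*_{J-1}$.

For each training sample, $\lambda$ is multiplied by $\{1+o(1)\}K/(K-1)$. Up to a term free of $w$, the criterion $\mathrm{CV}_K$ is therefore a positive multiple of $[w-\Omega\{(1-K^{-1})y_n\}]^2+o_p(1)$. This identifies $\hat w_{J-1}$.

If $y_n\to y\in(0,\infty)$, then $\delta/\lambda\to\varrho(y)$ in probability. Substituting both weights into (S.14) gives the regret. ∎

### S2.5. Proof of Theorem 3

Let $U_k=\sum_{J-L<l\le k}(\sqrt n\,\theta_l/\sigma+Z_l)^2$. By (S.12), $\max_jt_{jJ}=O_p(\sqrt{L/n})=o_p(\lambda)$. Theorem 1 and the triangle inequality give $\bar\delta=o_p(\lambda)$. The right side of (S.13) is then $o_p(L/n)$. So, uniformly in $j<k$,
$$t_{jk}^2=\sigma^2\{U_k-U_j+o_p(L)\}/n .$$

Formula (5.4) applies to the pairs with $\delta_{jk}\ge r_n$. For the other pairs, both of its sides are $o(\Lambda_n)$. Also $\sum_{J-L<l\le J}\theta_l^2=o(\Lambda_n)$. Lemma 4 therefore gives, uniformly in $\mathbf w$,
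$$\mathrm{EFPE}_n(\mathbf w)=\mathrm{EFPE}_{n,J}-\frac{(9\pi)^{1/3}}8\Lambda_n\Big\{\sum_{j,k}w_jw_k\Big|\frac{U_j-U_k}L\Big|^{2/3}+o_p(1)\Big\}.\tag{S.15}$$

The double sum vanishes at every vertex of $\mathcal W$. Its maximum lies between $\frac12(U_J/L)^{2/3}$ and $(U_J/L)^{2/3}$. Both $U_J/L$ and its reciprocal are $O_p(1)$, which proves (i).

If $L\to\infty$, Kolmogorov's maximal inequality gives $U_k-U_j=(1+\vartheta)(k-j)+o_p(L)$ uniformly. The double sum becomes $(1+\vartheta)^{2/3}I(\pi_{\mathbf w})+o_p(1)$, where
$$I(\pi)=\iint|x-y|^{2/3}\,\pi(dx)\,\pi(dy).$$

Let $\pi_*=\mathrm{Beta}(1/6,1/6)$. For $0<x<1$, the derivative of $\int|x-y|^{2/3}\pi_*(dy)$ is proportional to
$$\int_0^1\mathrm{sgn}(x-y)\,|x-y|^{-1/3}\{y(1-y)\}^{-5/6}\,dy .$$
Substitute $y/(1-y)=e^sx/(1-x)$. Then $dy=y(1-y)\,ds$ and $|x-y|=2\{x(1-x)y(1-y)\}^{1/2}|\sinh(s/2)|$. The powers of $y(1-y)$ cancel and leave an odd integrable function of $s$. So the derivative is zero.

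Evaluating the resulting constant at $x=0$ gives
$$I(\pi_*)=\frac{B(5/6,1/6)}{B(1/6,1/6)}=\frac{2\pi}{B(1/6,1/6)} .$$
Constancy also gives $I(\pi)=I(\pi_*)+I(\pi-\pi_*)$ for every probability measure $\pi$ on $[0,1]$. Since $|x|^{2/3}=C\int(1-\cos\xi x)|\xi|^{-5/3}d\xi$, we have
$$I(\pi-\pi_*)=-C\int|\hat\pi(\xi)-\hat\pi_*(\xi)|^2|\xi|^{-5/3}\,d\xi,$$
where hats denote characteristic functions. Thus $\pi_*$ is the unique maximizer of $I$.

The functional $I$ is continuous on a weakly compact set, and measures on the grid approximate $\pi_*$. By (S.15), $I(\pi_{\mathbf w^*})\to I(\pi_*)$, and hence $\pi_{\mathbf w^*}\to\pi_*$, in probability.

Each training sample satisfies the assumptions with $\vartheta$ replaced by $(1-K^{-1})\vartheta$. By Lemma 4, $\hat{\mathbf w}$ also maximizes $I(\pi_{\mathbf w})+o_p(1)$, so it has the same limit. Substitution into (S.15) proves (ii).

If model $J-L$ is true, then $\vartheta=0$. Lemma 3 gives $V_J\sim\sigma^2q$ and $\hat a_J=O(q)$. Hence $\mathrm{EFPE}_{n,J}\sim\tau(1-\tau)J/(2f_0n)$. Dividing the gain in (ii) by this quantity proves (iii). ∎

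### S2.6. Proofs of the Corollaries

*Proof of Corollary 1.* Try $(c_1,c_2,c_3)=(m^{-1},m^{-3},m^{-2})$ for integers $m\ge4$. By equivariance, the probability in question does not depend on $\theta_1,\dots,\theta_{J-L}$. If the claim fails for every $m$, choose increasing sample sizes $n_m\ge e^m$ at which this probability is below $1-\epsilon_0$.

Conditions 2 and 3 hold along this sequence, and $L\to\infty$. By Theorem 3(iii), the relative gain is asymptotic in probability to a positive multiple of $m^{-5/3}$. It thus exceeds $m^{-2}$ with probability tending to one, a contradiction. ∎

*Proof of Corollary 2.* The criterion $\mathrm{CV}_K$ depends only on the responses and on the nested subspaces of $\mathbb R^n$ spanned by $\mathbf 1$ and the first $j$ score vectors. The estimated score vectors are the ordered eigenvectors, up to scale, of the centered Gram matrix of the curves. Its nonzero eigenvalues are almost surely simple, and its law is invariant under orthogonal maps that fix $\mathbf 1$.

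The nested subspaces therefore have the unique invariant law, as they do for the true scores. Since $b=0$, they are independent of the responses in both cases. Hence $\mathrm{CV}_K$ has the same law in both cases, and Theorem 3(ii) applies. ∎
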